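\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Perfect Secret Key Generation within a Constant of Capacity\\ for Hypergraphical Sources of Bounded Rank}
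\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every source bit is shared by two parties, spanning tree packing turns a single sample of the source into a perfect secret key whose length is the integer part of the secret key capacity. Mukherjee, Chatterjee and Sethi sought a counterpart for hypergraphical sources, and found capacity achieving packings for complete uniform hypergraphs and for some $3$-uniform ones.

We prove a counterpart for all hypergraphs, up to an additive constant determined by the size of the hyperedges. Suppose that each source bit is seen by at most $t$ parties, that all parties are to share the key, and that the capacity is $C$. Then at every blocklength $n$, including $n=1$, there is a perfect secret key of at least $nC-O(t^2\log t)$ bits. The loss does not depend on the number of parties, the number of hyperedges, or $n$, and the scheme is non-interactive and linear over $\F_2$. At $n=1$, a worst-case loss of $\Omega(\log t)$ bits is unavoidable, even with interactive nonlinear schemes. The proof is non-constructive. It converts a scheme over a large field into a binary one with the help of the Frobenius map, and pays for the conversion with a thin subhypergraph supplied by the Kadison--Singer theorem.
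\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties with correlated observations talk over a public channel in order to agree on a key that remains hidden from anyone listening. The problem goes back to Maurer \cite{Maurer} and to Ahlswede and Csisz\'ar \cite{AC} for two parties. Csisz\'ar and Narayan \cite{CN} determined the \emph{secret key capacity} $C$ for any number of parties, and Chan and Zheng \cite{CZ} expressed it as a minimum over partitions. The capacity is an asymptotic quantity, which tolerates a vanishing error and a vanishing leakage. A \emph{perfect} secret key tolerates neither, and one may ask how long such a key can be when only $n$ samples are available.

We study this question for \emph{hypergraphical sources}. Here the parties are the vertices of a hypergraph, and each hyperedge carries an independent uniform bit that is seen by its members. The size of the largest hyperedge is the \emph{rank} $t$. For graphs, that is, for the pairwise independent network (PIN) model, Nitinawarat and Narayan \cite{NN} extract one key bit from each spanning tree in a packing. By the theorem of Tutte \cite{Tutte} and Nash-Williams \cite{NW}, this gives $\lfloor nC\rfloor$ bits. Their scheme works on a single sample, and it loses less than one bit however large the graph is.

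Mukherjee, Chatterjee and Sethi \cite{MCS} asked what should replace spanning tree packing for hypergraphs. By packing star hypergraphs, they attained capacity for the complete $t$-uniform hypergraph at blocklength $t$, and for certain $3$-uniform hypergraphs with Hamiltonian structure.

For general hypergraphs, the known results are of two kinds. Those of the first kind rest on network coding, and need an alphabet or a blocklength that grows with $m$. Chan \cite{Chan1,Chan2} attained capacity perfectly at a finite blocklength bounded in terms of $m$. Results on cooperative data exchange \cite{ESS,CW,MPEGR,CH} give $\lfloor C\rfloor$ key symbols from one sample when the symbols come from a field with more than $m$ elements. The same formula is stated for finite linear sources in \cite{CKVZ}; Theorem~\ref{th:lower} below shows that it cannot hold for bits. Results of the second kind apply to one sample of bits, but guarantee only a fraction of capacity. Each connected spanning subhypergraph yields one key bit, and one can pack $\lfloor C/(t-1)\rfloor$ of them \cite{FKK}, or about $C/\ln m$ when this quantity is large \cite{CCV}.

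Our main contribution is that, for bounded rank, one sample of bits suffices to come within a constant of capacity. Let $S_n(\cH)$ be the length of the longest perfect secret key at blocklength $n$. We show in Theorem~\ref{th:main} that every hypergraph $\cH$ of rank at most $t$ satisfies
\begin{equation}
 nC(\cH)-O(t^2\log t)\;\le\; S_n(\cH)\;\le\; nC(\cH)\qquad\text{for all } n\ge1, \label{eq:intro}
\end{equation}
where the implied constant is absolute. To our knowledge, it was not known that the loss at $n=1$ can be bounded in terms of $t$ alone. The scheme also achieves omniscience. Hence, when each packet is initially held by at most $t$ clients, XORs of whole packets solve the cooperative data exchange problem with only $O(t^2\log t)$ transmissions more than the optimum.

The difficulty in \eqref{eq:intro} lies at the shortest blocklengths. Once $n\ge\lceil\log t\rceil$, several samples of one hyperedge can be bundled into a symbol of a large enough extension field, and a short argument gives a loss of $O(\log t)$ (Remark~\ref{rem:bundle}). Bits on different hyperedges are seen by different parties, and cannot be bundled in this way. The case $n=1$ implies all the others, since $n$ samples form a hypergraphical source of the same rank.

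Two further results complement \eqref{eq:intro}. First, the loss at $n=1$ can be $\Omega(\log t)$, so some dependence on $t$ is necessary. Second, the loss disappears when enough pairwise bits are present: adding $J\ge t^2\log t$ spanning trees to any $\cH$ of rank at most $t$ yields $\lfloor C(\cH)\rfloor+J$ key bits from one sample. We do not determine the order of the worst-case loss between $\log t$ and $t^2\log t$.

In place of a packing, we use a \emph{rigid labeling} of the hyperedges by vectors in $\F_2^r$, which yields $r$ key bits. Tree packings are labelings by unit vectors. Rigid labelings with indeterminate entries exist for all $r\le C$, by a theorem from the theory of list decoding \cite{BGM,AGL}. We replace the indeterminate labels by binary ones, one hyperedge at a time, as is done over large fields in \cite{HKM,GZ,AGL}. Over $\F_2$ this can get stuck, because a nonzero determinant may vanish at every binary point. Our key lemma says that it never gets stuck if $O(t^2\log t)$ further indeterminate vectors are imposed on the whole vertex set. The work of these vectors must eventually be done by actual hyperedges. For this we set aside a thin subhypergraph and shrink its hyperedges, using the higher-rank form \cite{Cohen,Branden} of the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The argument is then repeated with a smaller rank, until only a graph is left.

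Section~\ref{sec:prelim} describes the model and rigid labelings. Section~\ref{sec:binary} converts generic labelings into binary ones, and Section~\ref{sec:main} proves \eqref{eq:intro}. The lower bound on the loss is in Section~\ref{sec:lower}, and Section~\ref{sec:conc} lists open questions. Two supporting proofs are given in the Appendices.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Hypergraphical source model}

Let $\cM=\{1,\ldots,m\}$, $m\ge2$, be the set of parties. A hypergraph $\cH=(\cM,\cE)$ has a finite multiset $\cE$ of nonempty subsets of $\cM$ as its hyperedges. Its rank is $\max_{e\in\cE}|e|$. One sample of the source is a uniform vector $\xi\in\F_2^{\cE}$, of which party $i$ sees the bits $\xi_e$ with $i\in e$. At blocklength $n$ there are $n$ independent samples. This is the same as one sample of the hypergraph $n\cH$ in which each hyperedge is repeated $n$ times.

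The parties take turns to broadcast messages. Each message is a function of the sender's observation and of the earlier messages, and $F$ denotes the whole transcript. A random variable $K$ with values in a finite set $\cK$ is a \emph{perfect secret key} if it is uniform on $\cK$, is independent of $F$, and can be computed without error by every party from $F$ and its own observation. We write $S_n(\cH)$ for the largest possible value of $\log|\cK|$ at blocklength $n$.\footnote{Logarithms are to base $2$, except for $\ln$.} The communication achieves \emph{perfect omniscience} if every party can compute all the source bits.

For a partition $P$ of $\cM$, let $|P|_e$ be the number of parts that meet $e$. By \cite{CN,CZ}, the secret key capacity is
\begin{equation}
 C(\cH)=\min_{P:\,|P|\ge2}\ \frac{1}{|P|-1}\sum_{e\in\cE}\bigl(|P|_e-1\bigr). \label{eq:cap}
\end{equation}
In particular, $S_n(\cH)\le C(n\cH)=nC(\cH)$. Moreover, omniscience needs at least $n|\cE|-nC(\cH)$ bits of communication \cite{CN}. A hypergraph with $C(\cH)\ge k$ is known in combinatorics as \emph{$k$-weakly-partition-connected}. Since the vertex set never changes, we also write $C(\cE)$ for $C(\cH)$.

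\subsection{Rigid labelings}

All fields in this subsection and in Section~\ref{sec:binary} have characteristic $2$, and $\ip{\cdot}{\cdot}$ is the standard bilinear form.

\begin{definition}
A \emph{labeling} of $\cH$ of dimension $r$ over a field $\K$ assigns a vector $v_e\in\K^r$ to each $e\in\cE$. It is \emph{binary} if $\K=\F_2$. A tuple $x=(x_1,\ldots,x_m)\in(\K^r)^m$ \emph{satisfies} the label $v_e$ if
\begin{equation}
 \ip{v_e}{x_i-x_j}=0\qquad\text{for all } i,j\in e. \label{eq:sat}
\end{equation}
The labeling is \emph{rigid} if every tuple that satisfies all the labels has $x_1=\cdots=x_m$.
\end{definition}

If every label is a unit vector, the labeling colours the hyperedges with $r$ colours, and it is rigid exactly when each colour class is connected and spanning. For graphs, \eqref{eq:sat} is the system that Whiteley \cite{Whiteley} used to represent unions of graphic matroids.

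\begin{lemma}\label{lem:key}
If $\cH$ has a rigid binary labeling of dimension $r$, then at blocklength one there is a non-interactive linear communication of $|\cE|-r$ bits that achieves perfect omniscience and yields a perfect secret key of $r$ bits.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

Over large fields, rigid labelings exist up to capacity. The following result is \cite[Theorem~2.11]{AGL}, where it is attributed to \cite{BGM} and the matrix of \eqref{eq:sat} is called the reduced intersection matrix.

\begin{theorem}[\cite{BGM,AGL}]\label{th:generic}
Let $k\le C(\cH)$ be a positive integer, and let $z_e$, $e\in\cE$, be independent indeterminates. Then the labeling $v_e=(1,z_e,\ldots,z_e^{k-1})$ is rigid over $\F_2(z_e:e\in\cE)$.
\end{theorem}

\section{Binary labelings from generic labelings}\label{sec:binary}

Condition \eqref{eq:sat} is unchanged when the same vector is added to every $x_i$. We may therefore work in the space
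\[
 V_r=\{x\in(\F_2^r)^m: x_m=0\}.
\]
For a subspace $X\subseteq V_r$ and a field $\K$, let $X_\K$ be the $\K$-span of $X$. For a binary labeling $v$ of dimension $r$, let $X[v]$ be the subspace of tuples in $X$ that satisfy all the labels. Thus $v$ is rigid if and only if $V_r[v]=0$. We measure progress towards this goal as follows.

\begin{definition}
A subspace $X\subseteq V_r$ has \emph{depth at most $J$} if there are a field $\K$ and vectors $\theta_1,\ldots,\theta_J\in\K^r$ such that $x=0$ is the only element of $X_\K$ with
\begin{equation}
 \ip{\theta_s}{x_i}=0\qquad\text{for all } 1\le s\le J \text{ and } i\in\cM. \label{eq:theta}
\end{equation}
\end{definition}

The space $V_r$ has depth at most $r$, and only the zero space has depth $0$. One can think of $\theta_1,\ldots,\theta_J$ as labels on $J$ fictitious hyperedges equal to $\cM$.

The next lemma is the core of the argument. It says that linear forms which vanish on many generic vectors cannot be tied together by a low-degree relation on binary points.

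\begin{lemma}\label{lem:frob}
Let $\K$ be obtained from a field $\K_0$ of characteristic $2$ by adjoining $Jr$ independent indeterminates, which form the entries of $\theta_1,\ldots,\theta_J\in\K^r$. Let $a_1,\ldots,a_N\in\K^r$ be linearly independent and orthogonal to every $\theta_s$. Let $b\ge0$ be an integer with $bN\le J$. Then for every nonzero $Q\in\K[y_1,\ldots,y_N]$ of degree less than $2^{b+1}$, there is $v\in\F_2^r$ such that
\[
 Q\bigl(\ip{v}{a_1},\ldots,\ip{v}{a_N}\bigr)\ne0 .
\]
\end{lemma}

\begin{IEEEproof}
For $a\in\K^r$, let $a^{[i]}$ be obtained by raising each entry of $a$ to the power $2^i$.

\emph{Step 1: the vectors $a_j^{[i]}$, for $1\le j\le N$ and $0\le i\le b$, are linearly independent over $\K$.}

We use induction on $b$. The case $b=0$ is the hypothesis, so let $b\ge1$. Squaring all entries of a matrix squares all its minors. The induction hypothesis therefore shows that the $D=bN$ vectors $a_j^{[i]}$ with $1\le i\le b$ are independent. Let $G$ be the $r\times D$ matrix with these columns. All $D\times D$ minors of $G$ are squares in $\K$, and at least one is nonzero.

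Since $D\le J$, we can form the $D\times r$ matrix $\Theta$ with rows $\theta_1,\ldots,\theta_D$. By the Cauchy--Binet formula,
\[
 \det(\Theta G)=\sum_{I\subseteq\{1,\ldots,r\},\ |I|=D}\det(\Theta_I)\det(G_I),
\]
where $\Theta_I$ keeps the columns and $G_I$ the rows indexed by $I$. Expanding each $\det(\Theta_I)$ writes this as a linear combination of distinct squarefree monomials in the indeterminates. The coefficients are the minors $\det(G_I)$. Being squares, they lie in the subfield $\K_1$ generated over $\K_0$ by the squares of the indeterminates.

Distinct squarefree monomials are linearly independent over $\K_1$. Indeed, after denominators are cleared, their multiples involve monomials whose exponent vectors differ modulo $2$. Hence $\det(\Theta G)\ne0$, and no nonzero vector in the column span of $G$ is orthogonal to all the $\theta_s$. Every vector in the span of $a_1,\ldots,a_N$ is orthogonal to all of them. The two spans thus meet only in $0$, which completes Step~1.

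\emph{Step 2: passing to a multilinear polynomial.}

Put $\lambda_{j,i}(v)=\ip{v}{a_j^{[i]}}$. For binary $v$ we have $\ip{v}{a_j}^{2^i}=\lambda_{j,i}(v)$. Write every exponent in $Q$ in base $2$, and replace each factor $y_j^{2^i}$ by a new variable $y_{j,i}$, $0\le i\le b$. Distinct monomials remain distinct, so we obtain a nonzero multilinear polynomial $\widetilde Q$. On $\F_2^r$,
\[
 Q\bigl(\ip{v}{a_1},\ldots,\ip{v}{a_N}\bigr)=\widetilde Q\bigl((\lambda_{j,i}(v))_{j,i}\bigr).
\]

Let $h=\deg\widetilde Q$. Regard the right-hand side as a polynomial in the coordinates $v_1,\ldots,v_r$ of $v$, and reduce it to a multilinear polynomial $R$ by the rules $v_p^2=v_p$. This does not change its values on $\F_2^r$. The degree-$h$ part of $R$ is the image of the degree-$h$ part of $\widetilde Q((\lambda_{j,i})_{j,i})$ in
\[
 \K[v_1,\ldots,v_r]/(v_1^2,\ldots,v_r^2).
\]
In characteristic $2$, this ring is the exterior algebra of the space of linear forms. The forms $\lambda_{j,i}$ are independent by Step~1, so their products over distinct $h$-element sets are independent in this ring. Hence $R\ne0$. A nonzero multilinear polynomial does not vanish on all of $\{0,1\}^r$, and the lemma follows.
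\end{IEEEproof}

For an integer $\ell\ge1$, define
\[
 J(\ell)=\ell^2\lfloor\log\ell\rfloor .
\]
Note that $J(1)=0$. We now show that binary labels reduce the depth by the integer part of the capacity, as long as the depth is not required to fall below $J(\ell)$.

\begin{proposition}\label{prop:transfer}
Let $\cH$ have rank at most $\ell+1$, and let $k$ and $J$ be integers with $0\le k\le C(\cH)$ and $J\ge J(\ell)$. If $X\subseteq V_r$ has depth at most $k+J$, then $\cH$ has a binary labeling $v$ of dimension $r$ such that $X[v]$ has depth at most $J$.
\end{proposition}

\begin{IEEEproof}
The case $k=0$ is trivial, so let $k\ge1$. Call a choice of labels $(v_e)_{e\in\cE}$ and vectors $\theta_1,\ldots,\theta_J$ over a field $\K$ \emph{good} if $x=0$ is the only element of $X_\K$ that satisfies all the labels and \eqref{eq:theta}. This says that a certain matrix has full column rank, so it is unaffected by extending the field. We need a good choice in which all labels are binary.

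We first find some good choice. Let $\eta_1,\ldots,\eta_k,\theta_1,\ldots,\theta_J$ be vectors showing that $X$ has depth at most $k+J$. By Theorem~\ref{th:generic}, after extending the field, $\cH$ has a rigid labeling $(g_e)$ of dimension $k$. Put $v_e=\sum_{p=1}^k g_{e,p}\eta_p$. If $x\in X_\K$ satisfies these labels, then the tuple whose $i$th member is $(\ip{\eta_p}{x_i})_{p\le k}$ satisfies the labels $g_e$. That tuple is therefore constant, and it is zero because $x_m=0$. If $x$ also satisfies \eqref{eq:theta}, then $x=0$. So this choice is good.

It follows that some maximal minor of the matrix above is a nonzero polynomial over $\F_2$ in the entries of the $v_e$ and $\theta_s$. Hence the choice in which all these entries are independent indeterminates is good as well.

We now make the labels binary one at a time. Suppose that we have a good choice in which some labels are binary, while the other labels and the $\theta_s$ have independent indeterminate entries. Let $e$ be a hyperedge whose label is still indeterminate. Let $\K$ be generated over $\F_2$ by all the indeterminates except those of $v_e$. Let $Y\subseteq X_\K$ consist of the tuples that satisfy \eqref{eq:theta} and all labels other than $v_e$.

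If $Y=0$, any binary value of $v_e$ will do. Otherwise, take a basis $x^{1},\ldots,x^{d}$ of $Y$ over $\K$, and fix $i_0\in e$. Because the current choice is good, the $(|e|-1)\times d$ matrix
\begin{equation}
 \Bigl(\ip{v_e}{x^{p}_i-x^{p}_{i_0}}\Bigr)_{i\in e\setminus\{i_0\},\ 1\le p\le d} \label{eq:local}
\end{equation}
has rank $d$ over $\K(v_e)$. In particular $d\le\ell$, and some $d\times d$ minor is a nonzero polynomial in $v_e$.

Let $a_1,\ldots,a_N$ be a basis of the span of the vectors $x^p_i-x^p_{i_0}$ that occur in \eqref{eq:local}. Then $N\le\ell^2$, and the minor equals $Q(\ip{v_e}{a_1},\ldots,\ip{v_e}{a_N})$ for a nonzero polynomial $Q$ of degree at most $\ell$. By \eqref{eq:theta}, each $a_j$ is orthogonal to every $\theta_s$. Lemma~\ref{lem:frob} applies with $b=\lfloor\log\ell\rfloor$, since $bN\le J(\ell)\le J$ and $\ell<2^{b+1}$. It gives a binary value of $v_e$ at which the minor is nonzero. With this value the choice is still good.

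When all labels are binary, the vectors $\theta_1,\ldots,\theta_J$ show that $X[v]$ has depth at most $J$.
\end{IEEEproof}

For graphs, Proposition~\ref{prop:transfer} applies with $J=0$, so a graph can take over the work of the vectors $\theta_s$. This already gives a class of sources with no loss. We write $\cH+\cG$ for the hypergraph that has the hyperedges of both $\cH$ and $\cG$.

\begin{corollary}\label{cor:trees}
Let $\cH$ have rank at most $t\ge2$, and let $\cG$ be a multigraph on $\cM$ whose edges decompose into $J\ge J(t-1)$ spanning trees. Then
\[
 S_1(\cH+\cG)\ge\lfloor C(\cH)\rfloor+J .
\]
If the partition into singletons attains the minimum in \eqref{eq:cap} for $\cH$, then the right-hand side equals $\lfloor C(\cH+\cG)\rfloor$.
\end{corollary}

\begin{IEEEproof}
Put $r=\lfloor C(\cH)\rfloor+J$. By Proposition~\ref{prop:transfer}, $\cH$ has a binary labeling $v$ such that $X=V_r[v]$ has depth at most $J$. Each spanning tree has at least $|P|-1$ edges between the parts of $P$, so $C(\cG)\ge J$. Apply the proposition to $\cG$, with $\ell=1$, to reduce the depth of $X$ from $J$ to $0$. The combined labeling is rigid, and Lemma~\ref{lem:key} gives the key. The partition into singletons is always optimal for $\cG$. If it is also optimal for $\cH$, then $C(\cH+\cG)=C(\cH)+J$.
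\end{IEEEproof}

\section{Perfect secret keys within a constant of capacity}\label{sec:main}

A general hypergraph has no small hyperedges, but we can create some by letting a few members of a hyperedge ignore its bit. To \emph{shrink} a hyperedge is to replace it by a nonempty subset. The next proposition produces a well-connected hypergraph of smaller rank in this way, at a cost that depends neither on $m$ nor on $C(\cH)$.

\begin{proposition}\label{prop:split}
Let $\ell$ be a positive multiple of $4$, and let $\mu\ge10^5\ell$. Suppose that $\cH$ has rank at most $\ell+1$ and that $C(\cH)\ge12\mu$. Then $\cE$ can be partitioned into $\cE_1$ and $\cE_2$, and the hyperedges of $\cE_2$ can be shrunk to form a hypergraph $\cE_2'$ of rank at most $\ell/4+1$, so that
\[
 C(\cE_1)\ge C(\cH)-12\mu\qquad\text{and}\qquad C(\cE_2')\ge\mu .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
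\end{IEEEproof}

Dividing $\ell$ by $4$ thus costs a factor of $12$, while it reduces $J(\ell)$ by a factor of at least $16$. The costs of repeated reductions therefore form a convergent series. For $\ell$ a power of $4$, define
\[
 g(1)=0,\qquad g(\ell)=12\bigl(10^5J(\ell)+g(\ell/4)\bigr)\quad\text{for }\ell\ge4 .
\]
Since $J(\ell/4)\le J(\ell)/16$, we have
\begin{equation}
 g(\ell)\le12\cdot10^5J(\ell)\sum_{i\ge0}(3/4)^i=48\cdot10^5\,\ell^2\log\ell . \label{eq:g}
\end{equation}

\begin{lemma}\label{lem:absorb}
Let $\ell\ge1$ be a power of $4$, and let $k\ge0$ be an integer. Suppose that $\cH$ has rank at most $\ell+1$ and that $C(\cH)\ge k+g(\ell)$. Then for every $r$ and every subspace $X\subseteq V_r$ of depth at most $k$, there is a binary labeling $v$ of $\cH$ with $X[v]=0$.
\end{lemma}

\begin{IEEEproof}
We use induction on $\ell$. For $\ell=1$, this is Proposition~\ref{prop:transfer} with $J=0$.

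Let $\ell\ge4$, and put $\mu=10^5J(\ell)+g(\ell/4)$. Then $\mu\ge10^5\ell$ and $g(\ell)=12\mu$. Proposition~\ref{prop:split} gives $\cE_1$, $\cE_2$ and $\cE_2'$ with
\[
 C(\cE_1)\ge k\qquad\text{and}\qquad C(\cE_2')\ge J(\ell)+g(\ell/4).
\]
By Proposition~\ref{prop:transfer}, there is a binary labeling $v'$ of $\cE_1$ such that $X'=X[v']$ has depth at most $J(\ell)$. By the induction hypothesis, with $J(\ell)$ in the role of $k$, there is a binary labeling $v''$ of $\cE_2'$ with $X'[v'']=0$.

Give each hyperedge of $\cE_2$ the label of its shrunken copy. A tuple that satisfies a label on a hyperedge also satisfies it on every subset. The resulting labeling $v$ of $\cE$ therefore has $X[v]=0$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ such that, for every $t\ge2$, every hypergraph $\cH=(\cM,\cE)$ of rank at most $t$, and every blocklength $n\ge1$,
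\[
 S_n(\cH)\ge nC(\cH)-c\,t^2\log t .
\]
Such a key is generated by a non-interactive scheme that is linear over $\F_2$, and that achieves perfect omniscience with at most $n|\cE|-nC(\cH)+c\,t^2\log t$ bits of communication.
\end{theorem}

\begin{IEEEproof}
Replacing $\cH$ by $n\cH$, we may assume that $n=1$. Let $\ell$ be the smallest power of $4$ with $\ell\ge t-1$. Then $\ell<4t$, and \eqref{eq:g} gives $g(\ell)+1\le c\,t^2\log t$ for an absolute constant $c$. Put $r=\lfloor C(\cH)-g(\ell)\rfloor$.

If $r\le0$, the parties announce all the source bits, and both claims hold. Otherwise, apply Lemma~\ref{lem:absorb} with $k=r$ and $X=V_r$. This gives a rigid binary labeling of dimension $r$, and Lemma~\ref{lem:key} completes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:bundle}
For $n\ge a:=\lceil\log t\rceil$, a standard extension field argument gives a smaller loss. With indeterminate labels, every minor of the system \eqref{eq:sat} has degree at most $t-1$ in each variable. Hence, for any $b\ge a$, Theorem~\ref{th:generic} yields a rigid labeling of dimension $\lfloor C(\cH)\rfloor$ over $\F_{2^b}$. Writing each equation as $b$ binary equations turns it into a rigid binary labeling of $b\cH$ of dimension $b\lfloor C(\cH)\rfloor$. Now write $n=ap+b$ with $a\le b<2a$. Treating $p\cH$ over $\F_{2^a}$ and $\cH$ over $\F_{2^b}$, on disjoint samples, gives
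\[
 S_n(\cH)\ge a\lfloor pC(\cH)\rfloor+b\lfloor C(\cH)\rfloor>nC(\cH)-3a .
\]
This argument gives nothing for $n<a$.
\end{remark}

\section{The loss must grow with the rank}\label{sec:lower}

The constant loss in Theorem~\ref{th:main} cannot be made independent of $t$, even for uniform star hypergraphs. For $k=2$, the following source is the seven-party example that Courtade and Halford \cite{CH} used to separate scalar from vector linear schemes.

\begin{theorem}\label{th:lower}
For every $k\ge2$ there is a $t$-uniform hypergraph $\cH$, with $t=1+\binom{3k-3}{k-1}$, such that $C(\cH)=k$ and $S_1(\cH)\le1$. In particular, $C(\cH)-S_1(\cH)\ge\frac13\log(t-1)$.
\end{theorem}

\begin{IEEEproof}
Take $3k-2$ source bits. One party, the anchor, sees all of them, and for each set of $k$ bits there is a party that sees exactly that set. Each bit is then seen by $t$ parties.

For a partition $P$, the sum in \eqref{eq:cap} is obtained by adding up, over the parts that do not contain the anchor, the number of bits seen by that part. It is at least $k(|P|-1)$, with equality for the partition into singletons. Hence $C(\cH)=k$.

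Suppose that some perfect secret key takes at least three values, and fix a transcript of positive probability. The key is uniform and independent of the transcript, so three realizations of $\xi$ produce this transcript and three different keys. In each coordinate, two of the three realizations agree. Some two of them therefore agree in at least $\lceil(3k-2)/3\rceil=k$ coordinates. The party that sees $k$ of these coordinates has the same observation and the same transcript in both cases, and so computes the same key. This is a contradiction.

Thus $S_1(\cH)\le1$. The last claim follows from $t-1\le2^{3k-3}$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Spanning tree packing shows that a single sample of a PIN source yields a perfect secret key within one bit of capacity. We have shown that the same holds for all hypergraphical sources of rank $t$, with one bit replaced by a constant that depends only on $t$. Rigid labelings take the place of packings. Our argument therefore does not decide the conjecture of \cite{MCS} on packings by minimally topologically connected hypergraphs.

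The main open question is the order of the worst-case loss at blocklength one, which lies between $\log t$ and $t^2\log t$. Theorem~\ref{th:lower} and Remark~\ref{rem:bundle} suggest $\log t$. In our proof, the factor $t^2$ arises because Lemma~\ref{lem:frob} treats all entries of the matrix \eqref{eq:local} as separate linear forms.

We have made no attempt to optimize the constant $c$, which is very large, and our use of the Kadison--Singer theorem gives no efficient construction. It would be useful to have an elementary and algorithmic proof of Proposition~\ref{prop:split}. Finally, we have assumed that every party must obtain the key, and the case with helpers is not covered by our results.

\appendices

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Define $\varphi:\F_2^{\cE}\to\F_2^r$ by $\varphi(y)=\sum_ey_ev_e$. Let $R_i\subseteq\F_2^{\cE}$ consist of the vectors supported on the hyperedges that contain $i$. Party $i$ can compute $\ip{y}{\xi}$ for every $y\in R_i$.

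First, $\varphi(R_i)=\F_2^r$ for every $i$. Otherwise some $u\ne0$ is orthogonal to the labels of all hyperedges containing $i$. The tuple with $x_i=u$ and all other members zero then satisfies every label, contrary to rigidity.

Next, let $T=\sum_i(R_i\cap\ker\varphi)$. We claim that $T=\ker\varphi$. Let $f\in\F_2^{\cE}$ be orthogonal to $T$. On $R_i$, the functional $\ip{f}{\cdot}$ vanishes on the kernel of $\varphi$, so it equals $\ip{x_i}{\varphi(\cdot)}$ for some $x_i\in\F_2^r$. Thus $f_e=\ip{x_i}{v_e}$ whenever $i\in e$. The tuple $(x_i)$ satisfies every label, and is therefore constant. Hence $\ip{f}{\cdot}=\ip{x_1}{\varphi(\cdot)}$ on all of $\F_2^{\cE}$, and $f$ is orthogonal to $\ker\varphi$. This proves the claim.

So $\ker\varphi$ has a basis of $|\cE|-r$ vectors, each of which lies in some $R_i$. For each basis vector $y$, a party that can compute $\ip{y}{\xi}$ announces it. Since $R_i+\ker\varphi=\F_2^{\cE}$ for every $i$, this achieves perfect omniscience.

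As in \cite[Lemma~1]{MCS}, extend the basis to a basis of $\F_2^{\cE}$, and let the key consist of the inner products of $\xi$ with the $r$ new vectors. The $|\cE|$ inner products are independent uniform bits. The key is therefore uniform and independent of the communication.
\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:main}}\label{app:main}

In this appendix we work over $\R$. Let $W=\{y\in\R^{\cM}:\sum_iy_i=0\}$. For a hyperedge $e$, let $L_e\subseteq W$ consist of the vectors supported on $e$, so that $\dim L_e=|e|-1$. Once an inner product on $W$ is chosen, $\Pi_e$ denotes the orthogonal projection onto $L_e$, and $\succeq$ is the positive semidefinite order.

The first lemma describes the capacity spectrally. Part (ii) is a version of the scaling theorems associated with Brascamp--Lieb inequalities and radial isotropic position \cite{Forster,BCCT}, and its compactness argument follows \cite{BCCT}.

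\begin{lemma}\label{lem:scale}
Let $\cH=(\cM,\cE)$ be a hypergraph.
\begin{enumerate}
\item[(i)] If $\sum_{e\in\cE}\Pi_e\succeq\kappa I$ for some inner product on $W$, then $C(\cH)\ge\kappa$.
\item[(ii)] If $0<\kappa<C(\cH)$, then $\sum_{e\in\cE}\Pi_e\succeq\kappa I$ for some inner product on $W$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Fix a partition $P$. Let $W_P\subseteq W$ consist of the vectors that sum to zero on every part, and let $\Pi$ be the orthogonal projection with kernel $W_P$. Then $\tr\Pi=|P|-1$. Since $\dim(L_e\cap W_P)=|e|-|P|_e$, the operator $\Pi\Pi_e$ has rank $|P|_e-1$. Its norm is at most $1$, so its trace is at most its rank. Hence
\[
 \kappa(|P|-1)\le\sum_e\tr(\Pi\Pi_e)\le\sum_e(|P|_e-1).
\]

(ii) Write $C=C(\cH)$. We first show that every surjective linear map $\pi:W\to\R^d$, $d\ge1$, satisfies
\begin{equation}
 \sum_e\dim\pi(L_e)\ge Cd . \label{eq:subspace}
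\end{equation}
Let $p_i$ be the image of the difference of the $i$th and $m$th unit vectors of $\R^\cM$. The points $p_i$ affinely span $\R^d$, and $\dim\pi(L_e)$ is the dimension of the affine hull of $\{p_i:i\in e\}$. Choose $d+1$ affinely independent points among the $p_i$, and let $A_j$ be the affine hull of the first $j+1$ of them, $0\le j\le d$. Partition $\cM$ according to the least $j$ with $p_i\in A_j$. This partition $P$ has $d+1$ parts, and points taken from distinct parts are affinely independent. So $\dim\pi(L_e)\ge|P|_e-1$, and \eqref{eq:subspace} follows from \eqref{eq:cap}.

Identify $W$ with $\R^w$, where $w=m-1$, and discard the hyperedges of size one. Let the columns of $U_e$ be a basis of $L_e$. On symmetric matrices $Q\succeq I$, consider
\[
 \Phi(Q)=\sum_e\ln\det(U_e^TQU_e)-\kappa\ln\det Q .
\]
We claim that $\Phi$ attains its infimum. Take a minimizing sequence. Write its members as $Q=\sum_j\lambda_ju_ju_j^T$, with orthonormal $u_j$ and $\lambda_1\ge\cdots\ge\lambda_w\ge1$. Passing to a subsequence, we may assume that each $u_j$ converges to a vector $\bar u_j$.

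Let $I_e$ be the set of indices $j$ for which the row $\bar u_j^TU_e$ is not in the span of the earlier rows $\bar u_1^TU_e,\ldots,\bar u_{j-1}^TU_e$. The rows indexed by $I_e$ form an invertible matrix. The determinant of the corresponding rows $u_j^TU_e$ is thus eventually bounded away from zero. The Cauchy--Binet formula then gives
\[
 \ln\det(U_e^TQU_e)\ge\sum_{j\in I_e}\ln\lambda_j-O(1)
\]
along the subsequence. Applying \eqref{eq:subspace} to the map $y\mapsto(\bar u_j^Ty)_{j\le d}$ shows that $\sum_e|I_e\cap\{1,\ldots,d\}|\ge Cd$ for every $d$. With $\lambda_{w+1}=1$, summation by parts yields
\[
 \sum_e\sum_{j\in I_e}\ln\lambda_j=\sum_{d=1}^w\ln\frac{\lambda_d}{\lambda_{d+1}}\sum_e|I_e\cap\{1,\ldots,d\}|\ \ge\ C\ln\det Q .
\]
Hence $\Phi(Q)\ge(C-\kappa)\ln\det Q-O(1)$. Since $Q\succeq I$, the subsequence is bounded, and the claim follows.

Let $Q$ be a minimizer. For every $\Delta\succeq0$, the derivative of $\Phi(Q+s\Delta)$ at $s=0$ is nonnegative. Therefore
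\[
 \sum_eU_e(U_e^TQU_e)^{-1}U_e^T\succeq\kappa Q^{-1}.
\]
Multiplying on both sides by $Q^{1/2}$ shows that the Euclidean projections onto the spaces $Q^{1/2}L_e$ sum to at least $\kappa I$. The inner product $(y,y')\mapsto y^TQy'$ thus has the required property.
\end{IEEEproof}

We use the following theorem. It was proved for matrices of rank one by Marcus, Spielman and Srivastava \cite{MSS}, and for arbitrary rank by Cohen \cite{Cohen} and Br\"and\'en \cite{Branden}.

\begin{theorem}[\cite{MSS,Cohen,Branden}]\label{th:ks}
Let $Z_1,\ldots,Z_p$ be independent random positive semidefinite matrices, each taking finitely many values. Suppose that $\sum_i\mathbb{E}Z_i=I$ and that $\mathbb{E}\tr Z_i\le\epsilon$ for every $i$. Then $\|\sum_iZ_i\|\le(1+\sqrt\epsilon)^2$ with positive probability.
\end{theorem}

\begin{lemma}\label{lem:halve}
Let $(A_i,B_i)$ be finitely many pairs of positive semidefinite operators on $W$ with $\tr(A_i+B_i)\le\ell$. Suppose that $S=\sum_i(A_i+B_i)\succeq\kappa I$, where $\kappa\ge\ell>0$, and put $\delta=5\sqrt{\ell/\kappa}$. Then one operator can be chosen from each pair so that the sum $S'$ of the chosen operators satisfies
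\[
 \tfrac{1-\delta}{2}\,S\preceq S'\preceq\tfrac{1+\delta}{2}\,S .
\]
\end{lemma}

\begin{IEEEproof}
Put $\tilde A_i=S^{-1/2}A_iS^{-1/2}$ and $\tilde B_i=S^{-1/2}B_iS^{-1/2}$. Independently for each $i$, let $Z_i$ equal $2\diag(\tilde A_i,\tilde B_i)$ or $2\diag(\tilde B_i,\tilde A_i)$, each with probability $1/2$. Then $\sum_i\mathbb{E}Z_i=I$ and $\tr Z_i\le2\ell/\kappa$. By Theorem~\ref{th:ks}, some outcome has
\[
 \Bigl\|\sum_iZ_i\Bigr\|\le\bigl(1+\sqrt{2\ell/\kappa}\bigr)^2\le1+\delta .
\]
Choose the operators that appear in the first block. The two blocks give $S'\preceq\frac{1+\delta}2S$ and $S-S'\preceq\frac{1+\delta}2S$.
\end{IEEEproof}

The first step below uses repeated halving, as in the construction of spectrally thin trees \cite{HO}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:split}]
\emph{Step 1: choosing $\cE_2$.}
Put $\kappa_0=C(\cH)-\mu\ge11\mu$. By Lemma~\ref{lem:scale}(ii), there is an inner product for which $S_0=\sum_{e\in\cE}\Pi_e\succeq\kappa_0I$. Choose $j\ge1$ so that $\kappa_*=2^{-j}\kappa_0$ lies in $[5\mu,10\mu)$. For $0\le i<j$, put $\delta_i=5\sqrt{2^{i+1}\ell/\kappa_0}$. Then
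\begin{equation}
 \sum_{i<j}\delta_i\le5\sqrt{\ell/\kappa_*}\sum_{s\ge0}2^{-s/2}\le18\sqrt{\ell/\kappa_*}\le\frac1{20}. \label{eq:delta}
\end{equation}

We construct $\cE=\cF_0\supseteq\cF_1\supseteq\cdots\supseteq\cF_j$ so that the operators $S_i=\sum_{e\in\cF_i}\Pi_e$ satisfy
\[
 \tfrac{1-\delta_i}{2}\,S_i\preceq S_{i+1}\preceq\tfrac{1+\delta_i}{2}\,S_i .
\]
Suppose that $\cF_i$ has been constructed, with $i<j$. By \eqref{eq:delta}, $S_i\succeq2^{-i-1}\kappa_0I$, and $2^{-i-1}\kappa_0\ge\kappa_*\ge\ell$. Also $\tr\Pi_e=|e|-1\le\ell$. Lemma~\ref{lem:halve}, applied to the pairs $(\Pi_e,0)$ with $e\in\cF_i$, gives $\cF_{i+1}$.

Using \eqref{eq:delta} again, we obtain
\[
 0.95\cdot2^{-j}S_0\preceq S_j\preceq1.06\cdot2^{-j}S_0 .
\]
Let $\cE_2=\cF_j$ and $\cE_1=\cE\setminus\cE_2$. Then $S_j\succeq0.95\,\kappa_*I$, and
\[
 S_0-S_j\succeq(1-1.06\cdot2^{-j})S_0\succeq(\kappa_0-1.06\,\kappa_*)I .
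\]
By Lemma~\ref{lem:scale}(i), $C(\cE_2)\ge4.75\mu$ and $C(\cE_1)\ge C(\cH)-11.6\mu$.

\emph{Step 2: shrinking $\cE_2$.}
Let $\ell'\le\ell$ be even, and let $\cF$ be a hypergraph of rank at most $\ell'+1$ with $C(\cF)\ge\gamma\ge2\mu$. We claim that its hyperedges can be shrunk to size at most $\ell'/2+1$, leaving capacity at least $0.48\gamma$.

Write each $e\in\cF$ as $e'\cup e''$, where $e'$ and $e''$ have exactly one common vertex and both have size at most $\ell'/2+1$. For every partition $P$,
\[
 |P|_e-1\le(|P|_{e'}-1)+(|P|_{e''}-1).
\]
The hypergraph consisting of all the $e'$ and all the $e''$ therefore has capacity at least $\gamma$. By Lemma~\ref{lem:scale}(ii), there is an inner product with $\sum_{e\in\cF}(\Pi_{e'}+\Pi_{e''})\succeq0.99\gamma I$.

Apply Lemma~\ref{lem:halve} to the pairs $(\Pi_{e'},\Pi_{e''})$. Each pair has total trace $|e|-1\le\ell$, and $\delta=5\sqrt{\ell/(0.99\gamma)}\le0.02$. So we can keep one of $e'$ and $e''$ for each $e$, in such a way that the projections of the kept sets sum to at least $0.48\gamma I$. The claim follows from Lemma~\ref{lem:scale}(i).

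Apply the claim to $\cE_2$ with $\ell'=\ell$ and $\gamma=4.75\mu$, and then to the result with $\ell'=\ell/2$ and $\gamma=2.28\mu$. This gives $\cE_2'$, of rank at most $\ell/4+1$, with $C(\cE_2')\ge0.48\cdot2.28\mu>\mu$.
\end{IEEEproof}

\end{document}
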